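# Outlier Resistance on Arbitrary Designs: Polynomial-Time Algorithms and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $p$ predictors and $o$ outliers, exact minimization of a trimmed strongly convex loss has error $\sigma^2\{p+o\log(en/o)\}$ on every design, but it is NP-hard. Efficient algorithms have needed either a regular design or outliers at random positions. We remove both requirements. The design, the corrupted rows and the sizes of the outliers may all be chosen adversarially, provided the outliers are independent and none is almost sure to lie near a prescribed nonzero value. One random sign per outlier is enough. Our polynomial-time estimator then attains the minimax rate, exactly in the outlier term and up to logarithmic factors in the term $p$. The starting point enters only through a logarithm. A second version withstands an adversary who sees all the randomness, at an additive cost nearly quadratic in $p$. For deterministic outliers these guarantees are impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

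## 1 Introduction

A few gross outliers can ruin a regression fit, especially at points of high leverage. Let $X\in\mathbb R^{n\times p}$ be a design with $n>p$, let $y$ be the response, and let $l$ be a loss. She, Wang and Shen (2021) robustify $l$ by giving every sample its own shift:
$$
\min_{\beta,\gamma}\ l(X\beta+\gamma;y)\quad\text{s.t. }\|\gamma\|_0\le q. \tag{1}
$$
For squared error this is least trimmed squares (Rousseeuw, 1984). Suppose $l$ is strongly convex and $q$ is a constant multiple of the number $o$ of outliers. They show that a global minimizer satisfies
$$
\mathbb E\|X\hat\beta+\hat\gamma-X\beta^*-\gamma^*\|^2\lesssim\sigma^2\{p+o\log(en/o)\} \tag{2}
$$
on *every* design. They then ask how far an efficient algorithm can weaken the conditions on the design and the starting point while keeping this accuracy. There are three obstacles.

The first is the design. Their guarantees for quantile thresholding need a restricted isometry property (RIP). Other efficient methods need subset strong convexity (Bhatia et al., 2015), hypercontractivity (Klivans et al., 2018), a well-spread column space (d'Orsi et al., 2021), or sub-Gaussian covariates (Compton and Schramm, 2026). Such conditions exclude small groups of rows that dominate a direction, which is where outliers do the most harm.

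The second is initialization. The cost of subset sampling is exponential in $p$. She et al. propose to tighten the trimming gradually instead, and find that this works well in experiments. Their analysis still requires RIP, and it leaves the choice of cooling schedule open.

The third is the position of the outliers. The closest results for general designs are those of Diakonikolas, Park and Tzamos (2021), who treat noiseless data, and Chen et al. (2021), whose bound has terms polynomial in the signal strength. Both let only a random minority of rows be corrupted, so the clean rows prevail in every direction. In sparse regression, Chandrasekaran et al. (2025) similarly exchange design conditions for a uniformly random support. These models do not let outliers concentrate on the leverage points.

We address all three obstacles.

a) We identify a weak condition on the outliers, called *unpredictability*, under which (2) is attained in polynomial time on every design, up to logarithmic factors in the term $p$. The result covers every smooth, strongly convex, sample-additive loss.

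b) We give a progressive trimming algorithm with an explicit geometric cooling schedule. It needs no resampling of starting points, and it extends to adaptive adversaries.

c) We prove a dichotomy. Suppose each adversarial outlier is multiplied by an independent copy of a random variable $V$. Then our guarantee holds for every nonconstant $V$, and it is computationally impossible for $V\equiv1$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Section 2 introduces the contamination models and Section 3 the algorithm. Section 4 states the error bounds. Section 5 gives lower bounds and treats tuning. The proofs are in the appendix.

**Notation.** The rows of $X$ are $x_i^T$, and $X_S$ consists of the rows in $S$. We take $X$ to have full column rank without loss of generality, and $n\ge3$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|v\|_Q^2=v^TQv$, and $P(q)=q\log(en/q)$ with $P(0)=0$. The symbols $c_0,C_0$ denote positive absolute constants that may change between occurrences. The relation $\lesssim$ hides a fixed power of $1/\delta$, where $\delta$ is defined next.

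## 2 Unpredictability vs. Restricted Isometry

Fix $0<\delta\le1/2$. The loss is $l(\eta;y)=\sum_il_0(\eta_i;y_i)$, and its derivative in $\eta_i$ satisfies
$$
\delta\le\frac{l_0'(a;y)-l_0'(a';y)}{a-a'}\le1\qquad(a\ne a'). \tag{3}
$$
The truth is $\eta^*=X\beta^*+\gamma^*$, with $X$ and $\beta^*$ fixed. Following She et al., the effective noise is $\epsilon=-\nabla l(\eta^*;y)$. We assume that the $\epsilon_i$ are independent and centered, with $\mathbb E\exp(\epsilon_i^2/\sigma^2)\le2$. For $l_0=(\eta-y)^2/2$ this is the model $y=X\beta^*+\gamma^*+\epsilon$.

The algorithm receives $\delta$, $\sigma$, a number $1\le o\le n$, and a starting point $b_1$ with
$$
\|X(b_1-\beta^*)\|\le R\sigma
$$
for a known $R\ge1$. One may take $b_1=0$. The number $R$ does not involve the outliers.

**Model I (independent outliers).** The pairs $(\gamma_i^*,y_i)$ are independent, $\mathbb E\|\gamma^*\|_0\le o$, and
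$$
\mathbb P\big(|\gamma_i^*-c|>\delta|c|\big)\ge\delta\qquad\text{for all }i\text{ and all }c\ne0. \tag{4}
$$

We call (4) *unpredictability*. The law of $\gamma_i^*$ may depend arbitrarily on $i$, $X$ and $\beta^*$. It needs no density, symmetry or moments. Two classes of examples show its range.

* Condition (4) holds if $\mathbb P(\gamma_i^*\ge0)\ge\delta$ and $\mathbb P(\gamma_i^*\le0)\ge\delta$. This covers random signs and variance inflation. It also covers Massart noise whose corruption probability is as high as $1-\delta$ on some rows.

* Let $\gamma_i^*=c_iV_i$, where $(c_i)$ is any $o$-sparse vector and the $V_i$ are independent copies of a nonconstant $V$. Then (4) holds with $\delta$ depending only on $V$. To see this, take two subintervals of some $[-M,M]$, at distance $d>0$, that both have positive probability. If $\delta<d/(4M)$, no interval $[c-\delta|c|,c+\delta|c|]$ meets both.

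**Model II (adaptive adversary).** There are random closed intervals $I_i$, possibly degenerate or unbounded, such that the pairs $(I_i,\epsilon_i)$ are independent and
$$
\mathbb P\big(\operatorname{dist}(c,I_i)>\delta|c|\big)\ge\delta\qquad\text{for all }i\text{ and all }c\ne0. \tag{5}
$$
An adversary sees $X$, $\beta^*$, $\epsilon$ and all the intervals. It then chooses $\gamma_i^*\in I_i\cup\{0\}$, subject to $\mathbb P(\|\gamma^*\|_0>o)\le n^{-5}$.

For example, let $I_i=\{0\}$ with probability $\delta$ and $I_i=\mathbb R$ otherwise. The adversary may then replace any $o$ responses outside a random $\delta$-fraction, which the statistician does not know. Taking $I_i=\{\gamma_i^*\}$ shows that Model II contains Model I, with $o$ replaced by $2o+C_0\log n$.

Neither model restricts $X$. By comparison, Theorem 2 of She et al., without ridge shrinkage, trims $q=\vartheta o$ samples and needs the hat matrix $\Pi_X$ to satisfy
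$$
\|\Pi_X\Delta\|^2\le(1-\alpha)\|\Delta\|^2\quad\text{whenever }\|\Delta\|_0\le q+o, \tag{6}
$$
with $\alpha>\vartheta^{-1/2}$.

Unpredictability does not remove the bad fixed points of iterative trimming. Take $p=1$, $\beta^*=0$ and no noise. Let $x_i=1$ for $i\le o$ and $x_i=1/n$ otherwise, and let nine tenths of the first $o$ responses equal $c$. For $10\le o\le q\le n/2$, there is a fixed point that keeps all the corrupted rows. Its error grows without bound in $c$.

## 3 Progressive Ellipsoidal Trimming

The algorithm maintains a confidence ellipsoid $\{\beta:\|\beta-b\|_Q^2\le k\}$. A large residual removes its row for one round only. Its lasting effect is to widen the ellipsoid in the direction of that row. This lowers the weights of similar rows, including outliers that agree with the current fit.

Let $A$ be a sufficiently large absolute constant, and put
$$
\theta=\delta^2/8,\qquad\lambda=\theta/16,\qquad T=2\lceil\lambda^{-1}\log(nR^2)\rceil .
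$$
The leverage bound is
$$
h=\frac{\theta^2}{AT\log n}\ \text{ in Model I},\qquad h=\frac{\theta^4}{Ap\log^2n}\ \text{ in Model II}.
$$
Set $k=A\theta^{-3}o+p/h$. If $k>n$, we trim every row. Otherwise let
$$
s=\sigma\sqrt{\log\{An/(\theta^3k)\}},\qquad\tau=As/\theta .
$$

### 3.1 One round

A round starts from $(b,Q)$, a pool $\mathcal U$ of rows, a batch $\mathcal B\subseteq\mathcal U$ with sampling rate $\rho$, and a cap $\omega$.

**Weighting.** Solve the convex program
$$
\max_{w>0}\sum_{i\in\mathcal U}\log w_i\quad\text{s.t. }\sum_{i\in\mathcal U}w_ix_ix_i^T\preceq Q,\quad w_i\,x_i^TQ^{-1}x_i\le h,\quad w_i\le\omega. \tag{7}
$$

**Trimming.** With residuals $r_i=-l_0'(x_i^Tb;y_i)$, keep $\mathcal G=\{i\in\mathcal B:w_ir_i^2\le1\}$.

**Updating.** With $W=\rho^{-1}\sum_{i\in\mathcal G}w_ix_ix_i^T$, set
$$
Q^+=\frac12Q+\frac{1+\theta}2W,\qquad b^+=b+\frac{1+\theta}{2\rho}(Q^+)^{-1}\sum_{i\in\mathcal G}w_ir_ix_i. \tag{8}
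$$

The two coefficients in $Q^+$ sum to more than one, so the ellipsoid shrinks in directions where little is trimmed. Unpredictability makes this safe. A large outlier survives trimming only if it imitates the current error, and it fails to do so with probability at least $\delta$.

Several ingredients have precedents. Program (7) is related to radial isotropic scaling (Forster, 2002; Hardt and Moitra, 2013), to leverage-reducing weights (Cohen et al., 2015), and to the spectral constraints of Chen et al. (2021). Combining confidence ellipsoids by adding quadratic forms goes back to Schweppe (1968).

### 3.2 Cooling and output

A *run* starts from $b_1$ and $Q_1=X^TX/(R\tau)^2$. It performs rounds $t=1,\dots,T$ with caps
$$
\omega_t=\tau^{-2}\min\{1,\ hR^{-2}e^{\lambda(t-1)}\}.
$$
Let $\mathcal C_t$ be the rows of $\mathcal U_t$ whose weight in round $t$ is at least $\tau^{-2}/2$. The run returns $(b_t,\mathcal C_t)$ for the $t>T/2$ that minimizes $|\mathcal U_t\setminus\mathcal C_t|$.

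In **Model II** we make one run with $\mathcal U_t=\mathcal B_t=\{1,\dots,n\}$ and $\rho_t=1$. Its output is $(\hat\beta,\mathcal C)$.

In **Model I** each round uses fresh data. Give the rows independent uniform labels $t(i)\in\{1,\dots,2T\}$. The first run uses
$$
\mathcal U_t=\{i:t(i)\ge t\},\qquad\mathcal B_t=\{i:t(i)=t\},\qquad\rho_t=1/(2T-t+1).
$$
The second run does the same with the labels $2T+1-t(i)$. Let $\mathcal C$ be the union of the two returned sets. Give each row of $\mathcal C$ the fitted value of a run that returned it, and let $\hat\beta$ be a least squares fit to these values.

In both models, the final trimmed set is
$$
\hat S=\mathcal C^c\cup\{i:|l_0'(x_i^T\hat\beta;y_i)|>2\tau\}.
$$
For $i\in\hat S$, choose $\hat\gamma_i$ to minimize $l_0(x_i^T\hat\beta+\gamma_i;y_i)$. Set $\hat\gamma_i=0$ elsewhere, and let $\hat\eta=X\hat\beta+\hat\gamma$. The whole procedure takes time polynomial in $n$, $1/\delta$ and $\log R$; see Remark A.1.

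Convergence rests on three inequalities. In a given round, define
$$
u_i=x_i^T(b-\beta^*),\qquad e_i=\epsilon_i1\{|\epsilon_i|\le s\},\qquad g_i=u_i+r_i-e_i,
$$
and $M_S=\sum_{i\in S}w_ix_ix_i^T$. Call the round *regular* if $\|b-\beta^*\|_Q^2\le k$ implies
$$
H:=\rho^{-1}\sum_{i\in\mathcal G}w_ig_i^2\le(1-2\theta)k, \tag{R1}
$$
$$
\|\zeta\|_{Q^{-1}}\le\theta\sqrt k/4,\quad\text{where }\zeta:=\rho^{-1}\sum_{i\in\mathcal G}w_ie_ix_i, \tag{R2}
$$
$$
W\succeq M_{\mathcal U\setminus\mathcal L}-(\theta/4)Q\quad\text{for some }\mathcal L\subseteq\mathcal U\text{ with }|\mathcal L|\le5k. \tag{R3}
$$

**Theorem 1.** *If every round of a run is regular, its output satisfies*
$$
|\mathcal U_t\setminus\mathcal C_t|\le576k/\theta,\qquad\|X_{\mathcal C_t}(b_t-\beta^*)\|^2\le2\tau^2k.
$$

## 4 Statistical Accuracy on Arbitrary Designs

**Theorem 2.** *Assume Model I, and let*
$$
K=\min\{n,\ o+p\log n\,\log(nR)\}.
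$$
*For every design $X$, with probability at least $1-5n^{-5}$,*
$$
|\hat S|\lesssim K,\qquad\|\hat\eta-\eta^*\|^2+\sum_{i\notin\hat S}\{x_i^T(\hat\beta-\beta^*)\}^2\lesssim\sigma^2K\log\frac{en}K. \tag{9}
$$
*Moreover, $\mathbb E\|\hat\eta-\eta^*\|^2\lesssim\sigma^2K\log(en/K)$.*

When $o\ge p\log n\log(nR)$, the estimator trims $O(o)$ rows and has risk $O(\sigma^2o\log(en/o))$. This is the rate (2) of the global minimizer. No leverage, condition number or outlier magnitude appears in the bound.

**Theorem 3.** *Assume Model II. The conclusions of Theorem 2 hold for every design, with*
$$
K=\min\{n,\ o+p^2\log^2n\}.
$$

Here the algorithm is deterministic, and the starting point affects only the running time.

**Remark 4.1.** Some rows must be excluded from the second term of (9), since a direction of $\beta$ may be observed through outliers alone. If (6) holds at sparsity $|\hat S|$ with any $\alpha>0$, then $\|X_{\hat S^c}v\|^2\ge\alpha\|Xv\|^2$ for all $v$. Hence $\|X(\hat\beta-\beta^*)\|^2\lesssim\sigma^2P(K)/\alpha$. The number of trimmed rows does not grow as $\alpha\to0$, whereas the condition $\alpha>\vartheta^{-1/2}$ calls for more than $o/\alpha^2$ of them.

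**Remark 4.2.** Without noise, $\sigma$ may be chosen arbitrarily small. Suppose every $p$ rows are linearly independent, and $n$ exceeds a large $\delta$-dependent multiple of $o+p^2\log^2n$. Theorem 3 then recovers $\beta^*$ to any precision, in a number of rounds logarithmic in that precision.

## 5 Lower Bounds and Model Comparison

The next result shows that unpredictability leaves the statistical rate unchanged, and that some randomness is needed for computation.

**Theorem 4.** *Let the loss be quadratic.*

*(i) Let $\epsilon_i\sim N(0,3\sigma^2/8)$, $o\le n/2$ and $R\ge\sqrt p$. For every design and every estimator, some instance of Model I with $\|X\beta^*\|\le R\sigma$ has*
$$
\mathbb E\|\hat\eta-\eta^*\|^2\ge c_0\sigma^2\{p+o\log(en/o)\}.
$$

*(ii) Fix $C\ge1$, and put $\sigma=1$ and $K'=o+\{p\log(nR)\}^C$. Suppose a randomized polynomial-time algorithm on rational inputs $(X,y,o,R)$ has the following property. Whenever $\|X\beta^*\|\le R$ and $\gamma^*$ is a deterministic $o$-sparse vector, it outputs with probability at least $2/3$ a pair $(\hat\beta,\hat\gamma)$ with*
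$$
\|\hat\gamma\|_0\le CK',\qquad\|\hat\eta-\eta^*\|^2\le CK'\log(en).
$$
*Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

Part (i) is a standard Bayes argument. Part (ii) is a padding argument applied to a theorem of Arora et al. (1997). Together with Theorem 2, it gives the dichotomy stated in the introduction.

The number of outliers need not be known. We use the predictive information criterion of She et al.,
$$
\mathrm{PIC}(\beta,\gamma)=l(X\beta+\gamma;y)+A\delta^{-1}\sigma^2P(\|\gamma\|_0).
$$

**Theorem 5.** *In either model, run the algorithm with $o$ replaced by each of $1,2,4,\dots,n$. With probability at least $1-5n^{-5}$, every pair $(\beta,\gamma)$ whose PIC is at most that of the best candidate satisfies*
$$
\|X\beta+\gamma-\eta^*\|^2+\sigma^2P(\|\gamma\|_0)\lesssim\sigma^2P(K),
$$
*where $K$ is as in Theorem 2 or 3.*

In particular, the best candidate may be refined by any descent method for (1), with $q$ equal to its own number of nonzero shifts. This includes iterative quantile thresholding. Every iterate keeps the bound, with no RIP assumption.

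## 6 Summary

A small amount of independent randomness in the outliers makes the design-free rate of trimming attainable in polynomial time. The outliers may occupy the points of highest leverage and may be arbitrarily large.

The results have limits. The constants are large powers of $1/\delta$, so the bounds are informative only when $o/n$ is below a small constant, and we do not claim breakdown point $1/2$. The algorithm needs an upper bound on $\sigma$ and has not been tested numerically. Sparse models with $p>n$ and losses that are not strongly convex, such as the logistic loss, are not covered. We do not know whether the logarithms in Theorem 2 or the term $p^2$ in Theorem 3 are necessary.

## Appendix A Proofs

Unless stated otherwise, assume $k\le n$. Then $hk\ge p\ge1$ and $1/h\le n$. The constraints of (7) give, for any numbers $f_i$,
$$
\Big\|\sum_{i\in\mathcal U}w_if_ix_i\Big\|_{Q^{-1}}^2\le\sum_{i\in\mathcal U}w_if_i^2,\qquad\sum_{i\in\mathcal U}w_i\,x_i^TQ^{-1}x_i\le p. \tag{A.1}
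$$

### A.1 Proof of Theorem 1

*The ellipsoid contains $\beta^*$.* Initially $\|b_1-\beta^*\|_{Q_1}^2\le1\le k$. Suppose $\|b-\beta^*\|_Q^2\le k$. By (8),
$$
Q^+(b^+-\beta^*)=\frac12Q(b-\beta^*)+\frac{1+\theta}{2\rho}\sum_{i\in\mathcal G}w_ig_ix_i+\frac{1+\theta}2\zeta .
$$
By Cauchy–Schwarz, the inner product of the first two terms with any $v$ is at most $\|v\|_{Q^+}\{k/2+(1+\theta)H/2\}^{1/2}$. Since $Q^+\succeq Q/2$, (R1) and (R2) give
$$
\|b^+-\beta^*\|_{Q^+}\le\sqrt{(1-\theta/2)k}+\tfrac34\cdot\theta\sqrt k/4\le(1-\theta/16)\sqrt k.
$$
By induction, $\|b_t-\beta^*\|_{Q_t}^2\le k$ and (R1)–(R3) hold in every round. The second claim follows from $Q_t\succeq X_{\mathcal C_t}^TX_{\mathcal C_t}/(2\tau^2)$.

*Few weights fall behind the cap.* Add to $\mathcal L$ the rows with $w_ix_i^TQ^{-1}x_i>h/4$. By (A.1), the enlarged set has at most $5k+4p/h\le9k$ elements, and (R3) still holds. As $Q\succeq M_{\mathcal U}$,
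$$
Q^+\succeq\Big(\frac12-\frac\theta4\Big)Q+\frac{1+\theta}2M_{\mathcal U\setminus\mathcal L}\succeq\Big(1+\frac\theta4\Big)M_{\mathcal U\setminus\mathcal L}+\frac14M_{\mathcal L}.
$$
The next cap satisfies $\omega\le\omega^+\le e^\lambda\omega$. Define
$$
\tilde w_i=\min\{e^{2\lambda}w_i,\omega^+\}\ \ (i\notin\mathcal L),\qquad\tilde w_i=w_i/4\ \ (i\in\mathcal L).
$$
These weights are feasible in the next round. The matrix constraint holds because $e^{2\lambda}\le1+\theta/4$. The leverage constraint holds because $(Q^+)^{-1}\preceq2Q^{-1}$.

Let $D_i=\log(\omega/w_i)\ge0$ and $\Phi=\sum_{i\in\mathcal U}D_i$. Program (7) minimizes $\Phi$, and
$$
\log(\omega^+/\tilde w_i)\le D_i-\min\{D_i,\lambda\}+2\cdot1\{i\in\mathcal L\}.
$$
Removing rows from the pool preserves feasibility and drops nonnegative terms. Hence, with $N_t$ the number of rows having $D_i\ge\lambda$ in round $t$,
$$
\Phi_{t+1}\le\Phi_t-\lambda N_t+18k.
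$$
In round one the weights $w_i=\omega_1$ are feasible, so $\Phi_1=0$. Summing gives $\sum_{t\le T}N_t\le18kT/\lambda$. Thus $N_t\le36k/\lambda=576k/\theta$ for some $t>T/2$. For such $t$ we have $\omega_t=\tau^{-2}$, and so $|\mathcal U_t\setminus\mathcal C_t|\le N_t$. ∎

### A.2 Bounds common to both models

Put $\kappa=\theta/A$ and $\pi_0=2\theta^3k/(An)$. Markov's inequality and Cauchy–Schwarz give
$$
\mathbb P(|\epsilon_i|>s)\le\pi_0\le\theta,\qquad|\mathbb Ee_i|\le s\sqrt{\pi_0},\qquad\sqrt{w_i}\,s\le\kappa. \tag{A.2}
$$
Let $\mathcal O=\{i:\gamma_i^*\ne0\text{ or }|\epsilon_i|>s\}$. In Model I, $\mathbb E|\mathcal O|\le3\theta^3k/A$. In both models $\theta^3k/A\ge32\log^2n$. By Chernoff's bound, with probability at least $1-2n^{-5}$,
$$
|\mathcal O|\le6\theta^3k/A. \tag{A.3}
$$

Let $\Pi_S$ project onto the span of the columns of $X$ and the coordinate vectors in $S$. Apply the sub-Gaussian tail bound to a $1/2$-net of the unit sphere of each such span. A union bound shows that, with probability at least $1-n^{-5}$,
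$$
\|\Pi_S\epsilon\|^2\le C_0\sigma^2\{p+P(|S|)+\log n\}\quad\text{for all }S. \tag{A.4}
$$

Write $z_i=\sqrt{w_i}\,u_i$. If $\|b-\beta^*\|_Q^2\le k$, then
$$
\sum_{i\in\mathcal U}z_i^2\le k,\qquad z_i^2\le hk. \tag{A.5}
$$

**Lemma 1.** *Let $E_i$ be the event that $|\gamma_i^*-u_i|>\delta|u_i|$ and $|\epsilon_i|\le s$.*

*(a) If $w_ir_i^2>1$, then $i\in\mathcal O$ or $|z_i|>1/2$.*

*(b) If $w_ir_i^2\le1$, then $w_ig_i^2\le(|z_i|+2)^2$ and*
$$
w_ig_i^2\le(1+\theta-\delta1_{E_i})z_i^2+\theta^{-2}1\{i\in\mathcal O\}.
$$

*Proof.* By (3), $r_i=\epsilon_i+a_i(\gamma_i^*-u_i)$ for some $a_i\in[\delta,1]$. If $i\notin\mathcal O$, then $\sqrt{w_i}|r_i|\le\kappa+|z_i|$, which proves (a).

The first bound in (b) follows from the definition of $g_i$ and (A.2). For the second there are three cases.

* If $i\notin\mathcal O$, then $g_i=(1-a_i)u_i$, so $w_ig_i^2\le(1-\delta)z_i^2$.
* If $i\in\mathcal O$ and $E_i$ fails, use $(|z_i|+2)^2\le(1+\theta)z_i^2+4+4/\theta$ and $\theta\le1/32$.
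* If $i\in\mathcal O$ and $E_i$ holds, then $\delta^2|z_i|\le\sqrt{w_i}|r_i-\epsilon_i|\le2$. Thus $|z_i|\le1/(4\theta)$ and $w_ig_i^2\le\theta^{-2}$. ∎

### A.3 Proof of Theorem 2

We use the matrix Bernstein inequality (Tropp, 2012). Let $Z_i$ be independent centered $d_1\times d_2$ matrices with $\|Z_i\|\le M$. If $\|\sum\mathbb EZ_iZ_i^T\|$ and $\|\sum\mathbb EZ_i^TZ_i\|$ are at most $v$, then
$$
\mathbb P\Big(\Big\|\sum Z_i\Big\|>x\Big)\le(d_1+d_2)\exp\{-x^2/(2v+2Mx/3)\}.
$$

Fix a run and a round. Condition on the earlier batches of that run and their data, and suppose $\|b-\beta^*\|_Q^2\le k$. Then $\mathcal U$, $w$ and $u$ are fixed. The pairs $(\gamma_i^*,y_i)$, $i\in\mathcal U$, keep their original independent laws. Each row joins $\mathcal B$ independently with probability $\rho\ge1/(2T)$. Note that
$$
h/\rho\le\chi:=2\theta^2/(A\log n).
$$
Put $\pi_i=\mathbb P(w_ir_i^2>1)$. At most $4k$ rows have $|z_i|>1/2$. For the others, $\pi_i\le\mathbb P(i\in\mathcal O)$ by Lemma 1(a). Hence $\sum\pi_i\le5k$.

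*(R1).* By (4) and (A.2), $\mathbb P(E_i)\ge\delta-\pi_0$ whenever $u_i\ne0$. Since $\delta(\delta-\pi_0)\ge7\theta$, Lemma 1(b) gives
$$
\mathbb EH\le(1-6\theta)k+3\theta k/A\le(1-5\theta)k.
$$
The summands of $H$ are independent and lie in $[0,(2hk+8)/\rho]\subseteq[0,10\chi k]$. Their total variance is therefore at most $10\chi k^2$. So $H\le(1-4\theta)k$ except with probability $2n^{-c_0A}$.

*(R2).* By (A.2), $|\mathbb E[e_i1\{w_ir_i^2\le1\}]|\le s(\sqrt{\pi_0}+\pi_i)$. Then (A.1) gives
$$
\|\mathbb E\zeta\|_{Q^{-1}}^2\le2\kappa^2\Big(n\pi_0+\sum\pi_i\Big)\le12\kappa^2k.
$$
The summands of $Q^{-1/2}\zeta$ have norm at most $\kappa\sqrt h/\rho\le\kappa\chi\sqrt k$. Their second moments sum to at most $\kappa^2p/\rho\le\kappa^2\chi k$. So $\|\zeta-\mathbb E\zeta\|_{Q^{-1}}\le\kappa\sqrt k$ except with probability $(p+1)n^{-c_0A}$. Then $\|\zeta\|_{Q^{-1}}\le5\kappa\sqrt k\le\theta\sqrt k/4$.

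*(R3).* The summands of $Q^{-1/2}WQ^{-1/2}$ are positive semidefinite with norm at most $\chi$, and their means sum to at most the identity. Their variance is thus at most $\chi$. Except with probability $2pn^{-c_0A}$,
$$
W\succeq\sum_{i\in\mathcal U}(1-\pi_i)w_ix_ix_i^T-(\theta/8)Q.
$$
Take $\mathcal L=\{i:\pi_i>\theta/8\}$. Its size is at most $4k+8\,\mathbb E|\mathcal O|/\theta\le5k$, and (R3) follows.

*The final estimator.* There are $2T\le2n$ rounds. For large $A$, all are regular with probability at least $1-n^{-5}$. Every row stays in the pool throughout one of the two runs. The least squares step is a projection that fixes $X_{\mathcal C}\beta^*$. Theorem 1 therefore gives
$$
|\mathcal C^c|\le1152k/\theta,\qquad\|X_{\mathcal C}(\hat\beta-\beta^*)\|^2\le4\tau^2k. \tag{A.6}
$$
Assume also (A.3) and (A.4). A row of $\hat S\cap\mathcal C$ lies in $\mathcal O$ or has $|x_i^T(\hat\beta-\beta^*)|>\tau$. At most $4k$ rows of $\mathcal C$ are of the second kind. Hence $S'=\hat S\cup\mathcal O$ has size $\lesssim k$.

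By construction, $|l_0'(\hat\eta_i;y_i)|\le2\tau$ for every $i$. By (3), it is always true that
$$
|\hat\eta_i-\eta_i^*|\le(2\tau+|\epsilon_i|)/\delta. \tag{A.7}
$$
Outside $S'$ we have $\hat\eta_i-\eta_i^*=x_i^T(\hat\beta-\beta^*)$. Consequently
$$
\|\hat\eta-\eta^*\|^2\le4\tau^2k+\delta^{-2}\big(8\tau^2|S'|+2\|\Pi_{S'}\epsilon\|^2\big)\lesssim\sigma^2P(k).
$$
Since $K\le k\lesssim K$ and $\hat S^c\subseteq\mathcal C$, this proves (9). By (A.7) and Cauchy–Schwarz, the failure event contributes $\lesssim\tau^2$ to the risk.

If $k>n$, then $n\lesssim K$. Every row is trimmed, so $\|\hat\eta-\eta^*\|\le\|\epsilon\|/\delta$. The claims follow from (A.4) and $\mathbb E\|\epsilon\|^2\le n\sigma^2$. ∎

### A.4 Proof of Theorem 3

The weights now depend on all the data, so we need uniform bounds. Program (7) is strictly feasible. Lagrange duality gives a matrix $\Lambda_2\succeq0$ such that, with $\Lambda_1=Q^{-1}/h$,
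$$
1/w_i=\max\{1/\omega,\ x_i^T\Lambda_1x_i,\ x_i^T\Lambda_2x_i\}. \tag{A.8}
$$

**Lemma 2.** *Fix $a\in\{1,2\}$ and $m\ge1$. Let $\mathcal F\subseteq[-1,1]^n$ be any set of vectors with coordinates*
$$
(x_i^Tv)^a\big/\max\{q_0,\|L_1x_i\|^2,\|L_2x_i\|^2\},
$$
*where $v\in\mathbb R^p$, $q_0>0$ and $L_1,L_2\in\mathbb R^{m\times p}$. Then $\mathcal F$ contains an $n^{-3}$-net, in the maximum norm, of size at most $\exp(C_0pm\log n)$.*

*Proof.* Take a grid of mesh $n^{-3}$ in $[-1,1]$. The position of every coordinate relative to the grid is determined by the signs of at most $C_0n^4$ polynomials. These have degree at most two in the $2pm+p+1$ parameters. Any $N$ such polynomials in $D$ variables have at most $(C_0N)^D$ sign patterns (Warren, 1968; Pollack and Roy, 1993). Choose one member of $\mathcal F$ for each pattern that occurs. ∎

We verify regularity for all rounds at once, on the event (A.3).

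*(R3).* Take $\mathcal L=\mathcal G^c$. By Lemma 1(a) and (A.5), $|\mathcal L|\le5k$. Also $W=M_{\mathcal G}$.

*(R2).* Decompose
$$
\zeta=\sum_iw_i(e_i-\mathbb Ee_i)x_i+\sum_iw_i(\mathbb Ee_i)x_i-\sum_{i\notin\mathcal G}w_ie_ix_i.
$$
By (A.1) and (A.2), the last two sums have $Q^{-1}$-norms at most $\kappa\sqrt k$ and $\kappa\sqrt{5k}$.

The norm of the first sum is the supremum of $\sum_if_i(e_i-\mathbb Ee_i)/\tau$ over $f_i=\tau w_ix_i^Tv$ with $\|v\|_Q\le1$. These vectors satisfy $\|f\|\le1$. By (A.8), they belong to the deterministic class of Lemma 2 with $a=1$ and $m=p$. For fixed $f$, Hoeffding's inequality bounds the probability of exceeding $\kappa\sqrt k/2$ by $e^{-k/8}$. Since $k\ge Ap^2\log^2n$, a union bound over the net makes the supremum at most $\kappa\sqrt k$ with probability at least $1-n^{-5}$. Then $\|\zeta\|_{Q^{-1}}\le5\kappa\sqrt k$, which gives (R2).

*(R1).* Let $m=\lceil C_0\theta^{-2}\log n\rceil$. By the Johnson–Lindenstrauss lemma, there are $L_1,L_2\in\mathbb R^{m\times p}$ with
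$$
x_i^T\Lambda_jx_i\le\|L_jx_i\|^2\le(1+\theta)x_i^T\Lambda_jx_i\quad\text{for all }i,j.
$$
Substituting these forms in (A.8) gives weights with $(1-\theta)w_i\le w_i'\le w_i$. The vector with coordinates $V_i=w_i'u_i^2/k$ belongs to the class of Lemma 2 with $a=2$. By (A.5), it satisfies $0\le V_i\le h$ and $\sum V_i\le1$.

Consider all pairs $(V,u)$ of this form that obey these two bounds. This family does not depend on the data. Put
$$
f_i=V_i\,1\{\operatorname{dist}(u_i,I_i)>\delta|u_i|,\ |\epsilon_i|\le s\}.
$$
For a fixed pair the $f_i$ are independent. By (5), $\mathbb Ef_i\ge(\delta-\pi_0)V_i$. Also $\operatorname{Var}\sum f_i\le\sum V_i^2\le h\le\theta^2/8$. Symmetrization (van der Vaart and Wellner, 1996, Lemma 2.3.7) gives, with independent random signs $\xi_i$,
$$
\mathbb P\Big(\sup\Big|\sum(f_i-\mathbb Ef_i)\Big|>\theta\Big)\le4\,\mathbb P\Big(\sup\Big|\sum\xi_if_i\Big|>\theta/4\Big).
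$$
Condition on the intervals and the noise. Each indicator is determined by comparing $(1\pm\delta)u_i$ with the endpoints of $I_i$. The indicators therefore take at most $n^{C_0p}$ patterns. Passing to the net of Lemma 2 changes the sum by at most $n^{-2}\le\theta/8$. By Hoeffding's inequality, the right side is at most
$$
8\exp\{C_0p\theta^{-2}\log^2n-\theta^2/(128h)\}\le n^{-5}.
$$

Since $\gamma_i^*\in I_i\cup\{0\}$, the event $f_i>0$ implies $E_i$. Outside the exceptional event, every round satisfying (A.5) thus has
$$
\sum_i1_{E_i}z_i^2\ge k\sum_if_i\ge(\delta-\pi_0)(1-\theta)\sum_iz_i^2-\theta k.
$$
Now $\delta(\delta-\pi_0)(1-\theta)\ge6\theta$. Lemma 1(b) and (A.3) give
$$
H\le(1-5\theta)k+\delta\theta k+6\theta k/A\le(1-2\theta)k.
$$

All rounds are therefore regular, and Theorem 1 gives (A.6). The rest of Section A.3 applies unchanged. ∎

**Remark A.1.** Program (7) is a determinant maximization problem, solvable to any accuracy in polynomial time (Vandenberghe et al., 1998). A feasible $w$ with optimality gap $n^{-10}$ is enough. If $w^\circ$ is the exact solution, first-order optimality bounds $\sum_i\{w_i/w_i^\circ-1-\log(w_i/w_i^\circ)\}$ by the gap. Hence $|w_i/w_i^\circ-1|\le2n^{-5}$, which is below the mesh of the nets. The matrices $Q_t$ lie between $2^{-t}Q_1$ and $(3T)^tQ_1$, and the inequalities of Section A.1 have slack of order $\theta$. Polynomially many bits of precision thus suffice.

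### A.5 Proof of Theorem 4

*(i)* Let $\sigma_0^2=3\sigma^2/8$. First take $\gamma^*=0$, and give $X\beta^*$ independent coordinates $\pm\sigma_0$ in an orthonormal basis of the column space. The Bayes risk is a constant multiple of $p\sigma_0^2$.

Next take $\beta^*=0$, $\pi=o/n$ and $a=\sigma_0\sqrt{\log(1/\pi)}$. Independently, let $\gamma_i^*$ equal $a$ with probability $\pi$ and zero otherwise. This satisfies (4). When $y_i\le a$, the posterior odds of $\gamma_i^*=a$ are at most $\sqrt\pi/(1-\pi)\le\sqrt2$. The posterior mean is then at most $0.6a$. The event $\{\gamma_i^*=a,\ y_i\le a\}$ has probability $\pi/2$. So the Bayes risk is at least $0.08\,\sigma_0^2\,o\log(n/o)$. The larger of the two bounds proves (i).

*(ii)* Arora et al. (1997) prove that the minimum number of violated equations in a rational linear system is NP-hard to approximate within any constant factor.

Take such a system $Fx=f$, of bit length $L$, and delete dependent columns of $F$. Let its optimum be $j$. We may assume $j\ge1$. By Cramer's rule there is a number $B=2^{\mathrm{poly}(L)}\ge2^L$ with two properties:

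* every consistent subsystem has a solution with $\|Fx\|\le B$;
* in every inconsistent subsystem, each $x$ has a residual of size at least $1/B$.

Form $(X,y)$ by repeating every equation $M$ times and multiplying the right sides by $B^2$. Put $o=jM$ and $R=MB^3$. Choose $M$ polynomial in $L$ and large enough that $\{p\log(nR)\}^C\le M$. This is a valid instance with $\epsilon=0$, and $K'\le2jM$.

When the algorithm succeeds, all but at most $2Cj$ equations have a copy with $\hat\gamma_i=0$. On those equations, $x=\hat\beta/B^2$ has residuals at most $\{CK'\log(en)\}^{1/2}/B^2$. This is below $1/B$ for large $L$. These equations are therefore consistent, and Gaussian elimination solves them. Trying every possible $j$ gives a randomized $2C$-approximation. ∎

### A.6 Proof of Theorem 5

One candidate $(\hat\beta,\hat\gamma)$ uses a value in $[o,2o]$. Work on the event where it satisfies (9), $\|\gamma^*\|_0\lesssim K$, and (A.4) holds. Abbreviate $P(\|\gamma\|_0)$ to $P(\gamma)$. For any $\eta=X\beta+\gamma$, (3) gives
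$$
\frac\delta2\|\eta-\eta^*\|^2\le l(\eta)-l(\eta^*)+\langle\epsilon,\eta-\eta^*\rangle\le\frac12\|\eta-\eta^*\|^2.
$$
The function $P$ is increasing and subadditive on $[0,n]$. By (A.4),
$$
|\langle\epsilon,\eta-\eta^*\rangle|\le\frac\delta4\|\eta-\eta^*\|^2+\frac{C_0\sigma^2}\delta\{p+\log n+P(\gamma)+P(\gamma^*)\}.
$$
Apply both displays to $\eta$ and $\hat\eta$, and use $\mathrm{PIC}(\beta,\gamma)\le\mathrm{PIC}(\hat\beta,\hat\gamma)$. For $A\ge2C_0$ we obtain
$$
\|\eta-\eta^*\|^2+\sigma^2P(\gamma)\lesssim\|\hat\eta-\eta^*\|^2+\sigma^2\{p+\log n+P(\hat\gamma)+P(\gamma^*)\}\lesssim\sigma^2P(K).\qquad∎
$$

## References

Arora, S., Babai, L., Stern, J., and Sweedyk, Z. (1997). The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. System Sci.*, 54:317–331.

Bhatia, K., Jain, P., and Kar, P. (2015). Robust regression via hard thresholding. arXiv:1506.02428.

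Chandrasekaran, G., Meka, R., and Stavropoulos, K. (2025). Sparse linear regression is easy on random supports. arXiv:2511.06211.

Chen, S., Koehler, F., Moitra, A., and Yau, M. (2021). Online and distribution-free robustness: regression and contextual bandits with Huber contamination. *FOCS*. arXiv:2010.04157.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. (2015). Uniform sampling for matrix approximation. *ITCS*.

Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Diakonikolas, I., Park, J., and Tzamos, C. (2021). ReLU regression with Massart noise. *NeurIPS*.

d'Orsi, T., Novikov, G., and Steurer, D. (2021). Consistent regression when oblivious outliers overwhelm. *ICML*. arXiv:2009.14774.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.*, 65:612–625.

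Hardt, M. and Moitra, A. (2013). Algorithms and hardness for robust subspace recovery. *COLT*.

Klivans, A., Kothari, P. K., and Meka, R. (2018). Efficient algorithms for outlier-robust regression. arXiv:1803.03241.

Pollack, R. and Roy, M.-F. (1993). On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*, 316:573–577.

Rousseeuw, P. J. (1984). Least median of squares regression. *J. Amer. Statist. Assoc.*, 79:871–880.

Schweppe, F. C. (1968). Recursive state estimation: unknown but bounded errors and system inputs. *IEEE Trans. Automat. Control*, 13:22–28.

She, Y., Wang, Z., and Shen, J. (2021). Gaining outlier resistance with progressive quantiles: fast algorithms and theoretical studies. arXiv:2112.08471.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12:389–434.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

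Vandenberghe, L., Boyd, S., and Wu, S.-P. (1998). Determinant maximization with linear matrix inequality constraints. *SIAM J. Matrix Anal. Appl.*, 19:499–533.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133:167–178.
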